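# Strong Approachability without Uniqueness or Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study strong approachability in the expected deterministic version of a finite repeated game with vector payoffs. Shani and Solan characterized the strongly approachable closed convex sets under a uniqueness assumption and a smoothness assumption. We give a necessary and sufficient condition for all convex sets, with neither assumption. The condition reduces to one-stage tests for strictly convex bodies, compact convex planar sets, and three-dimensional polytopes in $\mathbb R^3$. For these sets it is decidable when the payoffs are rational and the set is semialgebraic over $\mathbb Q$. For general convex sets no decidable condition exists: strong approachability is undecidable for one fixed smooth semialgebraic convex body, in games that satisfy all the hypotheses of Shani and Solan except uniqueness.

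**Keywords:** approachability, strong approachability, repeated games, vector payoffs, decidability

## 1. Introduction

In a two-player repeated game with vector payoffs, each stage produces a point of $\mathbb R^d$, and Player 1 tries to steer the average of these points to a target set. Blackwell [3] called the set *approachable* if she can force the distance from the average to the set to vanish, and he characterized the approachable closed convex sets. Hou [6] and Spinat [13] extended the characterization to all closed sets. Shani and Solan [12] called a set *strongly approachable* if she can force the average to belong to it at every stage after a fixed one.

The difficulty in strong approachability comes from the *tight* supporting hyperplanes, those for which Player 1 can guarantee the correct side but no positive margin. The main theorem of [12] concerns the expected deterministic game, in which mixed actions are observed and payoffs are their expectations. It assumes that at each tight hyperplane the optimal action of Player 1 is essentially unique, and that the target is smooth where the payoffs of this action touch the hyperplane. The role of both assumptions is left open in [12, Section 4]. We know of no later work that removes them.

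In this paper we remove both assumptions, in the same model. A convex set is strongly approachable if and only if no *barrier* contains all of its *holdable* points (Theorem 7). Barriers are convex sets that play the part of the half-spaces in Blackwell's theorem. Holdable points are defined through an invariant set of cumulative payoffs.

We then determine the relevant points explicitly for strictly convex bodies, compact convex planar sets, and three-dimensional polytopes in $\mathbb R^3$ (Theorem 8). For these sets, with rational semialgebraic data, we obtain a decision procedure (Theorem 9). The criterion of [12] follows, and its smoothness assumption turns out to be superfluous for planar and for strictly convex sets (Theorem 10). Finally, dropping uniqueness alone makes the problem undecidable for general convex sets (Theorem 11). This is so even when the distance to the target can be made to decay exponentially.

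Shades, dead zones, and the use of smooth boundary points to enlarge a shade come from [12]. Our invariant sets are analogous to the self-generating sets of Abreu, Pearce, and Stacchetti [1]. A separation between reaching a set and staying near it appears, in continuous time, in Bauso, Lehrer, Solan, and Venel [2]. Two related questions are approachability at rate $1/n$ (Mannor and Perchet [7]) and approachability within an open constraint set (Fournier et al. [5]). Counter machines were used to prove undecidability of vector addition games on the integer lattice by Niskanen, Potapov, and Reichert [10]. Our encoding of configurations on a paraboloid is in the spirit of Monniaux [9].

Section 2 contains the model, the results, and two examples. Section 3 contains the proofs. Section 4 returns to the questions of [12] and lists those that remain open.

## 2. The Model and Main Results

### 2.1 Strong Approachability

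The game is given by finite action sets $\mathcal I,\mathcal J$ and a function $u:\mathcal I\times\mathcal J\to\mathbb R^d$, extended bilinearly to mixed actions. At stage $n$ the players choose $p^n\in\Delta(\mathcal I)$ and $q^n\in\Delta(\mathcal J)$. Both choices are observed, and the payoff is $u^n=u(p^n,q^n)$. A strategy assigns a mixed action to each finite history. Write $\bar g^n=\frac1n\sum_{t\le n}u^t$ and
$$R_1(p)=\{u(p,q): q\in\Delta(\mathcal J)\},\qquad R_2(q)=\{u(p,q):p\in\Delta(\mathcal I)\}.$$

**Definition 1** *A nonempty set $A\subseteq\mathbb R^d$ is* strongly approachable *if Player 1 has a strategy and there is $N$ such that, against every strategy of Player 2, $\bar g^n\in A$ for all $n>N$.*

A *face* of a convex set $E$ is a convex subset that contains every segment of $E$ whose relative interior it meets. An *edge* is a face of dimension $1$, and a *facet* is a face of dimension $d-1$. A boundary point is *smooth* if it lies on only one supporting hyperplane. We write $\operatorname{ri}$, $\operatorname{aff}$, and $\operatorname{cl}$ for relative interior, affine hull, and closure.

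For an affine function $y$ on $\mathbb R^d$, let $G_y$ be the zero-sum game with payoff $y(u(i,j))$, let $V(y)$ be its value, and let $H_y=\{y=0\}$. By [3], a closed convex set $A$ is approachable if and only if it meets every $R_2(q)$. Equivalently, $V(y)\ge0$ whenever $y\ge0$ on $A$.

A nonconstant $y$ is *tight* if $y\ge 0$ on $A$ and $V(y)\le0$. We identify positive multiples of a tight function. If $A$ is approachable, then $V(y)=0$ for every tight $y$. The half-space $\{y<0\}$ is a *dead zone*: once the average is there, an optimal action of Player 2 in $G_y$ keeps it there.

**Theorem 2** (Shani and Solan [12, Theorems 14 and 15]) *Let $A$ be a closed convex approachable set with nonempty interior. Assume that for every tight $y$:*

* **(U)** *all optimal actions $p$ of Player 1 in $G_y$ have the same set $R_1(p)$;*
* **(S)** *for these actions, every point of $R_1(p)\cap H_y\cap A$ is smooth.*

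*Then $A$ is strongly approachable if and only if the following holds.*

* **(C)** *There is $p^*$ such that, for every tight $y$, the action $p^*$ is optimal in $G_y$, and every point of $R_1(p^*)\cap H_y$ has a neighborhood $\mathcal N$ with $R_1(p^*)\cap\mathcal N\subseteq A$.*

Condition (C) combines Conditions C0–C2 of [12]. Their Condition C1 is implied, because $R_1(p^*)\cap H_y\ne\emptyset$. We call the points of the sets $R_1(p^*)\cap H_y$ *contact points*.

### 2.2 Barriers and Holdable Points

**Definition 3** *A convex set $E\neq\mathbb R^d$ is a* barrier *if*
$$(1-\theta)x+\theta R_1(p)\not\subseteq E\qquad\text{for all }x\notin E,\ p\in\Delta(\mathcal I),\ \theta\in(0,1].$$

A barrier need not be open or closed, and the empty set is a barrier. Taking $\theta=1/n$ at stage $n$ shows that Player 2 can keep the average outside a barrier at all stages, using pure actions. The half-space $\{y\ge0\}$ is a barrier exactly when $V(y)<0$. Blackwell's theorem thus says that a closed convex set is approachable if and only if no closed half-space containing it is a barrier.

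To keep track of time, put $\hat x=(x,1)\in\mathbb R^{d+1}$ and $\hat E=\{t\hat x:t\ge0,\ x\in E\}$.

**Definition 4** *Let $A$ be convex. A set $W'\subseteq\hat A$ is* invariant *if for every $s\in W'$ there is $p$ with $s+\hat u(p,j)\in W'$ for all $j$. Let $W$ be the union of all invariant sets. A point $a\in A$ is* holdable *if $t\hat a\in W$ for some $t>0$. The set of holdable points is denoted $A^h$.*

The sets $W$, $\operatorname{conv}W$, and $W+\hat A$ are all invariant. Hence
$$W\text{ is convex and }W+\hat A\subseteq W. \tag{1}$$
In particular $W$ is closed under multiplication by numbers $t\geq1$, and $A^h$ is convex.

The next notion is a one-stage substitute for holdability.

**Definition 5** *An action $p$* guards *a point $a$ of a convex set $E$ if $(1-\theta)a+\theta R_1(p)\subseteq E$ for some $\theta\in(0,1]$. Unless stated otherwise, $E=A$. An edge of a polytope $A$ is* safe *if, for both orderings $(b,b')$ of its endpoints, some action $p$ guards its midpoint and has the following property: every $u(p,j)$ on the line through $b$ and $b'$ belongs to the ray $b+\mathbb R_+(b'-b)$.*

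For a point $a$ of a polytope $R$, the sets $(1-\theta)a+\theta R$ form a base of neighborhoods of $a$ in $R$. So the neighborhood requirement in (C) says that each contact point lies in $A$ and is guarded by $p^*$.

**Definition 6** *A nonempty compact convex set $A\subseteq\mathbb R^d$ is* tame *if it is of one of two types.*

* *Type I: $d\geq2$, $A$ has nonempty interior, and either $A$ is strictly convex or $d=2$. Here $A^*$ denotes the set of guarded points.*
* *Type II: $A$ is a point, a segment, or a polytope with nonempty interior in $\mathbb R^3$. Here $A^*$ denotes the set of guarded points that lie on no unsafe edge.*

Every nonempty compact convex subset of the plane is tame. Compactness is only a convenience, since $A$ may be intersected with a large ball or cube that contains all the payoffs.

### 2.3 Main Results

The first result needs no assumption on the game, and only convexity of the set.

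**Theorem 7** *A nonempty convex set $A$ is strongly approachable if and only if no barrier contains $A^h$.*

For tame sets, the invariant set can be eliminated from the condition.

**Theorem 8** *A tame set $A$ is strongly approachable if and only if no barrier contains $A^*$. For $A$ of type I, this holds if and only if there is $n$ such that Player 1 can guarantee that both $\bar g^n$ and $\bar g^{n+1}$ lie in $A$.*

**Theorem 9** *There is an algorithm that decides strong approachability, given a game with rational payoffs and a tame set defined by a Boolean combination of polynomial inequalities with rational coefficients.*

The next result contains Theorem 2.

**Theorem 10** *Let $A$ be a closed convex approachable set with nonempty interior.*

*(i) Suppose that (C) holds, and that each contact point is smooth or lies in no face of dimension strictly between $0$ and $d-1$. Then $A$ is strongly approachable.*

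*(ii) Suppose that $A$ is strongly approachable. Then (C) holds if (U) holds, and also if there is a point $a$ with $A\cap H_y=\{a\}$ for every tight $y$.*

Thus (S) can be deleted from Theorem 2 when $A$ is planar or strictly convex. Both (U) and (S) can be deleted when $A$ is strictly convex and has a single tight function.

The last result shows that Theorem 9 does not extend to all semialgebraic convex sets.

**Theorem 11** *There are a dimension $d$, finite sets $\mathcal I,\mathcal J$ with $|\mathcal J|=4$, a compact convex set $A\subseteq \mathbb R^d$, and a computable sequence of rational payoff functions $(u_k)$ with the following properties.*

*(i) The set $A$ is semialgebraic over $\mathbb Q$, has nonempty interior, and is smooth at every boundary point.*

*(ii) In each game $u_k$ there is exactly one tight function, and Player 1 can guarantee $d(\bar g^n,A)=O(2^{-n})$.*

*(iii) The set of indices $k$ for which $A$ is strongly approachable in $u_k$ is undecidable.*

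### 2.4 Examples

In both examples we use the following observation. If $y$ is tight and $q$ is optimal for Player 2 in $G_y$, then $R_2(q)\cap A\subseteq H_y$.

**Example 12** Let $A$ be the closed unit disk, and consider the following game.

| | $j_1$ | $j_2$ |
|---|---|---|
| $i_1$ | $(0,-1)$ | $(0,2)$ |
| $i_2$ | $(0,-2)$ | $(0,1)$ |
| $i_3$ | $(1,-1)$ | $(0,1)$ |
| $i_4$ | $(-1,-1)$ | $(0,2)$ |

Mixtures of $i_1$ and $i_2$ show that $R_2(q)$ always meets $A$, and that it meets the interior unless $q$ is pure. So $A$ is approachable, and the tight functions are $1+x_2$ and $1-x_2$. Only $i_3$ is optimal for both, and $u(i_3,j_1)\notin A$. Hence (C) fails.

Nevertheless $A$ is strongly approachable. The point $(0,-1)$ is guarded by $i_1$, and $(0,1)$ is guarded by $i_2$. The set $\frac12(1,-1)+\frac12R_1(i_4)$ is the segment from $(0,-1)$ to $(\frac12,\frac12)$, which lies in $A^*$. A barrier containing $A^*$ would therefore contain $(1,-1)$, and hence $R_1(i_3)$. This contradicts Definition 3 with $\theta=1$, so Theorem 8 applies.

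If $i_4$ is deleted, the disk remains approachable but is no longer strongly approachable. Indeed,
$$E=\{-1<x_2\le1\}\cup\{x_2=-1,\ x_1\le0\}$$
is then a barrier containing $A$. For $\theta<1$, Player 2 uses $j_2$ when $x_2>1$ and $j_1$ at the other points outside $E$. For $\theta=1$, no set $R_1(p)$ lies in $E$.

**Example 13** Let $A=\{x\in\mathbb R^3:0\le x_1\le1,\ |x_2|\le x_3\le1\}$, and consider the following game.

| | $j_1$ | $j_2$ | $j_3$ |
|---|---|---|---|
| $i_1$ | $(0,0,0)$ | $(0,0,\frac12)$ | $(2,0,0)$ |
| $i_2$ | $(1,4,1)$ | $(-1,2,1)$ | $(-1,0,1)$ |
| $i_3$ | $(1,0,1)$ | $(-1,-2,1)$ | $(-1,-4,1)$ |

Against $q$, a suitable mixture of $i_2$ and $i_3$ yields $(2q_1-1,0,1)$. Mixing it with $i_1$ gives an interior point of $A$ whenever $q_3>0$ or $q_1>\frac12$. For all other $q$, the point $u(i_1,q)$ is in the relative interior of the facet $\{x_1=0\}$. So $A$ is approachable, and $x_1$ is the only tight function. Column $j_2$ shows that $i_1$ is its unique optimal action. Since $R_1(i_1)\cap\{x_1<1\}\subseteq A$, both (U) and (C) hold.

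Yet $A$ is not strongly approachable. Suppose that $p$ gives total weight $\beta$ to $i_2$ and $i_3$. Then $u(p,j_1)$ and $u(p,j_3)$ both have third coordinate $\beta$, and their second coordinates differ by $4\beta$. So only $i_1$ guards the midpoint of the edge from $0$ to $(1,0,0)$. Because $u(i_1,j_3)=(2,0,0)$, this edge is unsafe, and $0\notin A^*$. Hence $A^*$ lies in $\{x_1>0\}\cup\{x_1=0,\ x_3>0\}$. This set is a barrier: Player 2 answers $i_1$ by $j_1$ and every other mixed action by $j_2$.

## 3. Proofs

It suffices to describe strategies of Player 1 against pure actions. Given such a strategy $\sigma$ and mixed actions $q^1,q^2,\dots$, let her play at stage $n$ the expectation of $\sigma(j^1,\dots,j^{n-1})$, where the $j^t$ are independent with laws $q^t$. By bilinearity, $\bar g^n$ is then a convex combination of the averages that $\sigma$ yields against pure sequences. So membership in a convex set carries over, as do bounds on the distance to it. We write $S_n=\sum_{t\le n}\hat u^t$.

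We use standard facts about a convex set $E$ [11, Section 18]. The relative interiors of its nonempty faces partition $E$, and every relatively open convex subset of $E$ lies in one of them. Every face satisfies $\Phi=E\cap\operatorname{aff}\Phi$. Together with convexity, this gives two properties of guarding in $E$.

* **(F1)** If $p$ guards $a$, then it guards every point of $[a,a')$, for each $a'\in E$. In particular, an action that guards one point of a face guards its whole relative interior.
* **(F2)** If $p$ guards $a\in\operatorname{ri}\Phi$, then for all small $\theta>0$ the point $(1-\theta)a+\theta u(p,j)$ lies in the relative interior of one face $\Phi(p,j)\supseteq\Phi$. This face equals $\Phi$ exactly when $u(p,j)\in\operatorname{aff}\Phi$.

### 3.1 The Shades

Fix a nonempty convex set $B$. Put $D_0=B$ and
$$D_{k+1}=\{x:\ (1-\theta)x+\theta R_1(p)\subseteq D_k\text{ for some }p\text{ and some }\theta\in[0,1)\}.$$
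Let $D=D(B)=\bigcup_kD_k$. This is a variant of the shades of [12], in which the same $\theta$ must serve for all actions of Player 2.

A point $x$ is in $D_{k+1}$ exactly when some $m\in\mathbb R_+^{\mathcal I}$ satisfies $\hat x+\sum_im_i\hat u(i,j)\in\hat D_k$ for all $j$. So the sets $D_k$ are convex and nondecreasing. As $\mathcal J$ is finite,
$$\text{if }\theta<1\text{ and }(1-\theta)x+\theta u(p,j)\in D\text{ for all }j,\text{ then }x\in D. \tag{2}$$

**Lemma 14** *If $R_1(p)\subseteq D$ for some $p$, then no barrier contains $B$. Otherwise $D$ is a barrier.*

**Proof.** A barrier that contains $B$ contains each $D_k$, by induction, and it contains no set $R_1(p)$. The second claim follows from (2). ■

Each face of $D$ carries a restricted game. Let $\Phi$ be a nonempty face of $D$, and let $P_\Phi$ be the set of actions that guard, in $D$, some point of $\Phi$. By (F1), $P_\Phi$ is convex. Put
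$$\mathcal J_\Phi=\{j:\ u(p,j)\in\operatorname{aff}\Phi\text{ for all }p\in P_\Phi\}.$$
A *cut* of $\Phi$ is a pair $(y,q)$, with $y$ affine and $q\in\Delta(\mathcal J_\Phi)$, such that
$$y\ge0\text{ on }B\cap\operatorname{aff}\Phi,\qquad \ell_p(y,q):=-y(u(p,q))\ge0\text{ for all }p\in P_\Phi.$$
Cuts describe the dead zones of the restricted game. The next lemma says that they determine the closure of every face.

**Lemma 15** *The set $\operatorname{cl}\Phi$ consists of the points $x\in\operatorname{aff}\Phi$ such that $y(x)\ge0$ for every cut $(y,q)$ of every face that contains $\Phi$.*

**Proof.** Let $O$ be the set in the statement, and let $L=\operatorname{aff}\Phi$.

*Stage 1: $\operatorname{cl}\Phi\subseteq O$.* We show that each cut $(y,q)$ of a face $\Psi$ satisfies $y\ge0$ on $\Psi\cap D_k$. For $k=0$ this is part of the definition. Let $x\in\Psi\cap D_{k+1}\setminus D_k$. There are $p$ and $\theta\in(0,1)$ such that $x_j:=(1-\theta)x+\theta u(p,j)\in D_k$ for all $j$. Then $p\in P_\Psi$, and $x_j\in\Psi$ for $j\in\mathcal J_\Psi$. Moreover,
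$$(1-\theta)y(x)=\sum_{j\in\mathcal J_\Psi}q_j\,y(x_j)+\theta\,\ell_p(y,q). \tag{3}$$
The right-hand side is nonnegative by induction.

*Stage 2: $O\subseteq\operatorname{cl}\Phi$.* We use downward induction on $\dim\Phi$, so that $O\subseteq\operatorname{cl}\Psi$ for every face $\Psi\supsetneq\Phi$. Suppose that $O\ne\operatorname{cl}\Phi$. Both sets have affine hull $L$, so the relative boundary of $\Phi$ meets $\operatorname{ri}O$. Smooth points are dense in this boundary [11, Theorem 25.5]. Hence there is $x\in\operatorname{ri}O$ at which $\operatorname{cl}\Phi$ has a unique supporting hyperplane in $L$. Write it as $L\cap H_y$, with $y\ge0$ on $\Phi$.

The function $y$ takes negative values on $O$, so no pair $(y,q)$ is a cut of $\Phi$. In particular $P_\Phi\neq\emptyset$. Some $p\in P_\Phi$ satisfies
$$y(u(p,j))>0\quad\text{for all }j\in\mathcal J_\Phi.$$
Otherwise we could separate the convex set $\{(y(u(p,j)))_{j\in\mathcal J_\Phi}:p\in P_\Phi\}$ from the open positive orthant, and this would produce a cut. For each $j\notin\mathcal J_\Phi$, the condition $u(p,j)\in L$ defines a proper affine subset of $\operatorname{aff}P_\Phi$. After perturbing $p$, we may therefore assume that $u(p,j)\notin L$ for all such $j$.

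We claim that, for each $j$ and all small $\theta>0$, the point $z_j=(1-\theta)x+\theta u(p,j)$ lies in the relative interior of a face containing $\Phi$. For $j\in\mathcal J_\Phi$ it lies in $\operatorname{ri}\Phi$, because $x$ is smooth. For $j\notin\mathcal J_\Phi$, fix $a\in\operatorname{ri}\Phi$. By (F2), there are $\theta_0>0$ and a face $\Psi\supsetneq\Phi$ such that $b=(1-\theta_0)a+\theta_0u(p,j)\in\operatorname{ri}\Psi$. We can write
$$z_j=\tfrac{\theta}{\theta_0}\,b+\big(1-\tfrac{\theta}{\theta_0}\big)x_\theta,$$
where $x_\theta\in L$ tends to $x$ as $\theta\to0$. For small $\theta$ we have $x_\theta\in O\subseteq\operatorname{cl}\Psi$, and so $z_j\in\operatorname{ri}\Psi$. This proves the claim.

Fix such a $\theta$. The points $z_j$ stay in $D$ when $x$ is replaced by a nearby point of $L$. By (2), a neighborhood of $x$ in $L$ lies in $D\cap L=\Phi$. This is impossible, since $x$ is a relative boundary point. ■

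**Corollary 16** *Let $A$ be closed and convex, with $\emptyset\ne\operatorname{Int}A\subseteq B\subseteq A$. Every tight function is nonnegative on $D$. For every $x\notin\operatorname{Int}D$, some tight $y$ satisfies $y(x)\le0$.*

**Proof.** Here $P_D=\Delta(\mathcal I)$ and $\mathcal J_D=\mathcal J$. So the nonzero functions in the cuts of $D$ are exactly the tight functions, which gives the first claim.

If $x\notin\operatorname{Int}D$, take $x_n\to x$ outside $\operatorname{cl}D$. By Lemma 15 there are tight functions $y_n$, with gradients of norm one, such that $y_n(x_n)<0$. As $y_n\geq0$ on $A$, their coefficients are bounded. Any limit point $y$ is tight and satisfies $y(x)\le0$. ■

### 3.2 An Auxiliary Result

The definition of $D$ lets Player 1 choose the step size $\theta$, whereas the game dictates it. She overcomes this by running many scaled copies of one finite plan at the same time.

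**Proposition 17** *Let $B$ be a convex set that is contained in no barrier, and let $D=D(B)$.*

*(a) There are a strategy of Player 1 and a bounded set $\mathcal R\subseteq\hat D$ such that $S_n\in\hat B+\mathcal R$ for all $n$, against every sequence of pure actions.*

*(b) If $B\subseteq A^h$ for a convex set $A$, then $A$ is strongly approachable.*

**Proof.** By Lemma 14, some set $R_1(p)$ lies in some $D_k$. Unfolding the definition of $D_k$ gives a finite tree with root $\varnothing$. Each inner node $w$ has an action $p_w$, a weight $\gamma_w>0$, and children $wj$ for $j\in\mathcal J$. The vectors
$$x_\varnothing=0,\qquad x_{wj}=x_w+\gamma_w\hat u(p_w,j)$$
belong to $\hat D$, and at the leaves they belong to $\hat B\setminus\{0\}$. Indeed, a step of size $\theta\in(0,1)$ from $x_w=t\hat x$ corresponds to $\gamma_w=t\theta/(1-\theta)$, and we take $\gamma_\varnothing=1$. Call the inner nodes other than the root *pending*.

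Player 1 maintains masses $\mu_w\ge0$ on the nodes other than the root, initially zero, such that $S_n=\sum_w\mu_wx_w$. At each stage she computes
$$\gamma=\sum_{w\text{ pending}}\mu_w\gamma_w,\qquad \nu_w=\frac{\mu_w}{\max\{1,\gamma\}}\quad(w\text{ pending}),\qquad\nu_\varnothing=\max\{0,1-\gamma\}.$$
The numbers $\nu_w\gamma_w$, over all inner nodes, sum to one. She plays $\sum_w\nu_w\gamma_wp_w$. After observing $j$, she moves mass $\nu_w$ from each inner node $w$ to $wj$; the root has an unlimited supply. This preserves the identity for $S_n$.

Let $h_w$ be the height of the subtree at $w$, and put $\Pi=\sum_{w\text{ pending}}\mu_wh_w$. If $\gamma\ge1$, then $\Pi$ decreases by at least $1/\max_w\gamma_w$. If $\gamma<1$, then $\Pi\le h_\varnothing/\min_w\gamma_w$ before the stage, and $\Pi$ increases by at most $h_\varnothing$. So the pending mass is uniformly bounded, which proves (a).

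For (b), use (1) to choose $t$ with $tx_w\in W$ for every leaf $w$. The last coordinate of $S_n$ is $n$, and the pending mass is bounded. So at some stage $n_0$, independent of the play, the total mass on the leaves is at least $t$. By (1), the vector $s=\sum_{w\text{ leaf}}\mu_wx_w$ is then in $W$.

From that stage on, Player 1 stops drawing mass from the root. She gives the weight $\nu_\varnothing$ to an action $p$ with $s+\hat u(p,j)\in W$ for all $j$. After observing $j$, she adds to $s$ both $\nu_\varnothing\hat u(p,j)$ and the contribution of the mass that has just reached the leaves. By (1), $s$ stays in $W$, and $S_n=s+\sum_{w\text{ pending}}\mu_wx_w$.

Now $\Pi$ never increases, so there are boundedly many further stages with $\gamma\ge1$. Each stage with $\gamma<1$ moves all the pending mass to nodes of smaller height. Hence the pending mass vanishes within a bounded time. From then on $S_n=s\in\hat A$. ■

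**Proof of Theorem 7.** Sufficiency is Proposition 17(b) with $B=A^h$.

Conversely, let $\sigma$ strongly approach $A$ with bound $N$. The vectors $S_n$, $n>N$, that $\sigma$ yields against pure sequences form an invariant set. So the corresponding averages lie in $A^h$. Since Player 2 can keep the average outside any barrier, no barrier contains $A^h$. ■

### 3.3 Holdable Points

Let $A$ be closed and convex, and let $a\in A$. Call $v\in\mathbb R^d$ an *exit* from $a$ if $(1-\theta)a+\theta v\in A^h$ for some $\theta\in(0,1]$.

**Lemma 18** *Let $\mathcal V$ be a finite set of exits from $a$, and let $c\geq0$. Suppose that Player 1 has a strategy such that, against every pure sequence and for every $n$,*
$$c\hat a+\sum_{t\le n,\ u^t\notin\mathcal V}\hat u^t\in\hat A.$$
*Then $a$ is holdable. In particular, $a$ is holdable if there is $p$ such that each $u(p,j)$ either lies in $A$ or is an exit.*

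**Proof.** By (1), there are $c'>0$ and an integer $m\geq1$ such that $m(c'\hat a+\hat v)\in W$ for every $v\in\mathcal V$. If the payoffs in $\mathcal V$ so far are $v_1,\dots,v_k$, with $k\le m$, then
$$(c+mc')\hat a+S_n\in\hat A+\sum_{l\le k}(c'\hat a+\hat v_l)\subseteq\hat A.$$
For $k=m$ this vector lies in $W$, by (1). So the vectors with $k<m$, together with $W$, form an invariant set. This set contains $(c+mc')\hat a$. ■

**Lemma 19** *(a) If $\operatorname{Int}A\neq\emptyset$ and no barrier contains $A$, then every point of $\operatorname{Int}A$, and of the relative interior of a facet, is holdable.*

*(b) A guarded extreme point is holdable if the relative interiors of all the larger faces containing it lie in $A^h$.*

**Proof.** (a) Apply Proposition 17(a) with $B=A$. If $t\hat a+\mathcal R\subseteq\hat A$ for some $t>0$, then the vectors $t\hat a+S_n$, $n\ge0$, form an invariant set, and $a$ is holdable. Since $\mathcal R$ is bounded, this inclusion holds for $a\in\operatorname{Int}A$ and large $t$.

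Now let $a$ be in the relative interior of a facet. Near $a$, the set $A$ coincides with a half-space $\{y\ge0\}$. If $V(y)\le0$, then $y\ge0$ on $D$ by Corollary 16, and the same inclusion holds for large $t$. If $V(y)>0$, take $p$ optimal in $G_y$. Each $u(p,j)$ is then an exit into the interior, and Lemma 18 applies.

(b) Let $p$ guard the extreme point $a$. By (F2), each $u(p,j)$ either equals $a$ or is an exit. Apply Lemma 18. ■

### 3.4 Proofs of Theorems 8 and 10

**Proof of Theorem 8.** By (F1) and the definition of a face, $[a,a')\subseteq A^*$ whenever $a\in A^*$ and $a'\in A$. So $A^*$ is convex, and it contains the relative interior of every face that it meets.

*Stage 1: $A^h\subseteq A^*$.* A holdable point $a$ is guarded, because $W$ is invariant. Suppose that $A$ is of type II and that $a$ lies on an edge $[b,b']$. Let $T$ be the closed cone generated by $A-b$, and put
$$W_b=\operatorname{cl}\{x-tb:(x,t)\in W\}\subseteq T.$$
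By compactness of $\Delta(\mathcal I)$, for each $z\in W_b$ there is $p$ with $z+u(p,j)-b\in W_b$ for all $j$.

The cone $T$ meets the line $\mathbb R(b'-b)$ in the ray $\mathbb R_+(b'-b)$. The set $W_b$ meets this ray, since it contains a positive multiple of $a-b$. Let $z$ be the first point of $W_b$ on the ray, and let $p$ be the corresponding action. Then $u(p,j)-b\in T+\mathbb R(b'-b)$ for all $j$, which means that $p$ guards the midpoint of the edge. By the minimality of $z$, every $u(p,j)$ on the line of the edge lies in $b+\mathbb R_+(b'-b)$. The same argument applies at $b'$, so the edge is safe.

*Stage 2: if no barrier contains $A$, then $A^*\subseteq A^h$.* When $A$ has nonempty interior, Lemma 19(a) covers the interior and the relative interiors of the facets.

Next let $A$ be of type II, and let $a$ be in the relative interior of a safe edge $[b,b']$. Let $p_b$ and $p_{b'}$ be the actions of Definition 5 for the rays starting at $b$ and at $b'$. Both guard $a$. Let $\mathcal V$ be the set of their payoffs, against pure actions, that are off the line of the edge. By (F2) and Lemma 19(a), these are exits. (If $A$ is a segment, $\mathcal V$ is empty.)

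Write the sum of the vectors $\hat u^t$ with $u^t\notin\mathcal V$ as $\beta\hat b+\beta'\hat b'$. Then $\beta+\beta'\ge0$, and each stage changes $\beta$ and $\beta'$ by at most a constant $c_0$. The action $p_b$ does not decrease $\beta'$, and $p_{b'}$ does not decrease $\beta$. Player 1 plays $p_b$ when $\beta'\le\beta$, and $p_{b'}$ otherwise. In this way the smaller coefficient does not decrease, while the larger one is nonnegative before the stage. So $\beta,\beta'\ge-c_0$ at all times. As $\hat a$ is a positive combination of $\hat b$ and $\hat b'$, Lemma 18 applies with a large $c$.

The remaining points of $A^*$ are extreme. The relative interiors of the larger faces containing such a point lie in $A^*$, and we have just shown that they lie in $A^h$. Lemma 19(b) completes Stage 2.

If $A$ is strongly approachable, then no barrier contains $A^*$, by Theorem 7 and Stage 1. If no barrier contains $A^*$, then none contains $A$. Hence $A^*=A^h$, and Theorem 7 applies.

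Finally, let $A$ be of type I, and suppose that a strategy guarantees $\bar g^n,\bar g^{n+1}\in A$. Then its action at stage $n+1$ guards $\bar g^n$. So the strategy guarantees $\bar g^n\in A^*$, and no barrier contains $A^*$. The converse is immediate. ■

**Proof of Theorem 10.** (i) Let $Z\subseteq A$ be the set of vectors $u(p^*,j)$ that lie in $H_y$ for some tight $y$. At every other vector $u(p^*,j)$, all tight functions are positive. Let $B$ be any convex set with $Z\cup\operatorname{Int}A\subseteq B\subseteq A$. By Corollary 16, $R_1(p^*)\subseteq D(B)$, so no barrier contains $B$.

Taking $B=A$ shows that Lemma 19(a) applies. By Theorem 7 it remains to prove $Z\subseteq A^h$, for then we may take $B=A^h$.

Let $a\in Z\cap H_y$, with $y$ tight, and suppose first that $a$ is smooth. Each $u(p^*,j)$ in $H_y$ lies in $A$, by (C). Each other $u(p^*,j)$ has $y(u(p^*,j))>0$, so it is an exit into the interior. Lemma 18 applies. If $a$ is not smooth, then by assumption it is an extreme point, and each larger face containing it is a facet or $A$ itself. Since $p^*$ guards $a$, Lemma 19(b) applies.

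(ii) Let $\sigma$ strongly approach $A$ with bound $N$.

Under (U) we follow the argument of [12]. The average must never enter a dead zone. So the first action $p^*$ is optimal in $G_y$ for every tight $y$, and whenever $\bar g^n\in H_y$, the next action is optimal in $G_y$. By (U), that action has the payoff set $R_1(p^*)$. For any contact point $a$, Player 2 can therefore make every stage payoff equal to $a$. Stages $N+1$ and $N+2$ show that $a\in A$ and that $p^*$ guards $a$.

In the second case we may assume that some tight function exists. Let Player 2 repeat an optimal action of its game. Then $\bar g^{N+1}=a$, and the next action $p^*$ guards $a$. For every tight $y$ we have $y(a)=0$, so $y\ge0$ on $R_1(p^*)$. If $v\in R_1(p^*)\cap H_y$, then $(1-\theta)a+\theta v\in A\cap H_y$ for small $\theta>0$, which forces $v=a$. So (C) holds. ■

### 3.5 Proof of Theorem 9

We show that if a barrier contains $A^*$, then a semialgebraic barrier does. We use the following standard results.

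* Sets that are first-order definable over the ordered field $\mathbb R$ are semialgebraic, and first-order sentences with rational coefficients are decidable [14].
* A semialgebraic family of nonempty sets has a semialgebraic selection [4, Section 4].
* A semialgebraic function $g:(0,1)\to[0,\infty)$ either vanishes near $0$ or is asymptotic there to $ct^r$ with $c>0$. Its *order* is $\infty$ or $r$, respectively. Only finitely many orders occur in a semialgebraic family of such functions [4, Section 5].

Two nonnegative functions are *comparable* if each is bounded by a constant multiple of the other.

**Lemma 20** *Let $f:X\times Y\to[0,\infty)$ and $z_1,\dots,z_n:Y\to[0,\infty)$ be semialgebraic. The functions $f(x,\cdot)$ that are comparable to a finite sum of monomials in $z_1,\dots,z_n$ fall into finitely many comparability classes.*

**Proof.** Call a pair $(x,x')\in X^2$ *separated* if for every $t\in(0,1)$ there is $\eta\in Y$ with $f(x,\eta)<tf(x',\eta)$. For separated pairs, choose $\eta=\eta_{x,x'}(t)$ semialgebraically in $(x,x',t)$. Along these curves, the orders of the $z_i$, of $f(x,\cdot)$, and of $f(x',\cdot)$ all belong to one finite set $\Omega$.

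If $f(x,\cdot)$ is comparable to $\sum_{\alpha\in\mathcal A_x}z^\alpha$, define
$$\varphi_x(\omega)=\min_{\alpha\in\mathcal A_x}\langle\alpha,\omega\rangle\qquad(\omega\in\Omega^n),$$
with $0\cdot\infty=0$ and $\min\emptyset=\infty$. Label $x$ by the set $\{(\omega,r)\in\Omega^n\times\Omega:\varphi_x(\omega)=r\}$. There are finitely many possible labels.

Let $(x,x')$ be a separated pair of labeled points, and let $\omega$ list the orders of the $z_i$ along $\eta_{x,x'}$. Then $\varphi_x(\omega)$ and $\varphi_{x'}(\omega)$ are the orders of $f(x,\cdot)$ and $f(x',\cdot)$ along this curve. Both belong to $\Omega$, the second is finite, and the first is larger. So the labels differ. Points with the same label are thus separated in neither order, and their functions are comparable. ■

**Proposition 21** *Let $B$ be a nonempty convex semialgebraic set that meets the relative interiors of only finitely many faces of $D=D(B)$. Then $D$ has finitely many faces and is semialgebraic.*

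**Proof.** Let $Y_\Phi$ be the set of cuts of $\Phi$. We prove by downward induction on $m$ that there are finitely many faces $\Phi$ of dimension at least $m$, and that $Y_\Phi$ and $\operatorname{cl}\Phi$ are semialgebraic for each of them. Assume this for the dimensions above $m$.

*Stage 1: each face $\Phi$ of dimension $m$ has semialgebraic $Y_\Phi$ and $\operatorname{cl}\Phi$.* Fix $a\in\operatorname{ri}\Phi$. By (F2), $p\in P_\Phi$ exactly when, for every $j$, either $u(p,j)\in\operatorname{aff}\Phi$ or the segment $(a,u(p,j)]$ meets the relative interior of a face strictly containing $\Phi$. So $P_\Phi$ is semialgebraic, and hence so is $Y_\Phi$. By Lemma 15, so is $\operatorname{cl}\Phi$. This also settles the case $m=\dim D$.

*Stage 2: if $\dim\Psi>m$, then the functions $f_x(y,q)=y(x)$ on $Y_\Psi$, for $x\in\Psi$, fall into finitely many comparability classes.* These functions are nonnegative by Lemma 15.

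Fix a point of $\operatorname{ri}\Psi$, to be used in (F2). Say that $p,p'\in P_\Psi$ have the same *type* if they have the same support and $\Psi(p,j)=\Psi(p',j)$ for every $j$. There are finitely many types. If $p$ and $p'$ have the same type, the segment $[p,p']$ can be prolonged at both ends within $P_\Psi$. Since $\ell_p$ is affine in $p$ and nonnegative on $P_\Psi$, the functions $\ell_p$ and $\ell_{p'}$ are comparable.

For the same reason, $f_b$ and $f_{b'}$ are comparable when $b,b'\in B\cap\Psi$ lie in the relative interior of one face of $D$. By hypothesis this leaves finitely many classes of functions $f_b$.

Let $z_1,\dots,z_n$ consist of the coordinates $q_j$ and one representative of each class of the $\ell_p$ and of the $f_b$. By (3) and induction on $k$, every $f_x$ with $x\in\Psi\cap D_k$ is comparable to a finite sum of monomials in the $z_i$. Now apply Lemma 20 with $X=\operatorname{cl}\Psi$ and $Y=Y_\Psi$.

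*Stage 3: there are finitely many faces of dimension $m$.* Let $\dim\Phi>m$. Applying Stage 2 to each of the finitely many faces $\Psi\supseteq\Phi$, we split $\Phi$ into finitely many classes. Within a class, $f_x$ and $f_{x'}$ are comparable on every such $Y_\Psi$. By Lemma 15, the segment $[x,x']$ can then be prolonged at both ends within $\operatorname{cl}\Phi$. So $\Phi$ meets the relative interiors of only finitely many faces of $\operatorname{cl}\Phi$.

Let $\Phi'$ be a maximal proper face of $\Phi$, and let $x\in\operatorname{ri}\Phi'$. Let $F$ be the face of $\operatorname{cl}\Phi$ with $x\in\operatorname{ri}F$. Then $F\cap\Phi$ is a proper face of $\Phi$ that contains $\Phi'$, so it equals $\Phi'$. Hence $\Phi$ has finitely many maximal proper faces. Every proper face of $D$ of dimension $m$ is a maximal proper face of some such $\Phi$, and the induction is complete.

Finally, $D$ is the union of the finitely many semialgebraic sets $\operatorname{ri}(\operatorname{cl}\Phi)$. ■

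**Proof of Theorem 9.** The type of $A$ and the set $A^*$ are first-order definable from the input. If $A^*=\emptyset$, then $A$ is not strongly approachable. Otherwise we check that $B=A^*$ satisfies the hypothesis of Proposition 21.

For type II, $A^*$ is a finite union of relatively open convex sets, so the hypothesis holds.

For type I, let $b\in A^*\setminus\operatorname{Int}D$. By Corollary 16, $b\in H_y$ for some tight $y$. If $A\cap H_y\ne\{b\}$, then $d=2$ and $b$ lies on an edge. There are finitely many edges, because the boundary of $A$ lies in an algebraic curve. So the points of $A^*$ on edges form finitely many relatively open convex sets.

Suppose now that $A\cap H_y=\{b\}$. Let $p$ guard $b$, and let $q$ be optimal for Player 2 in $G_y$. Then $y(u(p,j))\ge0$ for all $j$, with equality on the support of $q$. Since $p$ guards $b$, it follows that $u(p,j)=b$ on this support. Let $b'$ be another point of this kind, with guard $p'$ and the same support. Then $b'=u(p',q)$, so $y(b')\le0$ and $b'=b$. Hence there are at most $2^{|\mathcal J|}$ such points, and the hypothesis holds.

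The algorithm decides two first-order sentences for $k=1,2,\dots$:

1. Some set $R_1(p)$ lies in $D_k$.
2. Some barrier containing $A^*$ is defined by a Boolean combination of sign conditions on $k$ real polynomials of degree at most $k$.

By Theorem 8 and Lemma 14, the first sentence is true for some $k$ exactly when $A$ is strongly approachable. By the same results and Proposition 21, the second is true for some $k$ exactly when it is not. So the algorithm halts with the correct answer. ■

### 3.6 Proof of Theorem 11

By [8, Chapter 14], there is a deterministic two-counter machine for which it is undecidable whether it halts from a given configuration. A configuration is a pair $\kappa=(s,c)$, where $s$ is one of finitely many states and $c\in\{0,1,2,\dots\}^2$.

The machine has finitely many rules $\tau$. Each rule has a source state, a target state, a shift $\delta_\tau\in\mathbb Z^2$, and a test, which is either void, $c_i=0$, or $c_i\ge1$. We give the halting state a single rule with a void test. Then exactly one rule applies to each configuration. Let $\kappa_0,\kappa_1,\dots$ be the run from $\kappa_0$.

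*Stage 1: encoding.* Consider the closed pointed convex cone
$$Q_0=\{(t,\xi,\rho)\in\mathbb R\times\mathbb R^2\times\mathbb R:\ t,\rho\ge0,\ t\rho\ge\|\xi\|^2\}.$$
It is a linear image of a circular cone, and each vector $v(c)=(1,c,\|c\|^2)$ spans an extreme ray of it. Let $Q_\tau$ be $Q_0$, $Q_0\cap\{\xi_i=0\}$, or $Q_0\cap\{\xi_i\ge t\}$, according to the test of $\tau$. Put $Q=\prod_\tau Q_\tau\subseteq\mathbb R^K$, where $K$ is four times the number of rules.

Let $X$ be the product of one copy of $\mathbb R^4$ for each state. For $\kappa=(s,c)$, let $[\kappa]\in X$ equal $v(c)$ in block $s$ and zero elsewhere. Define two linear maps $\pi,M:\mathbb R^K\to X$ as follows.

* The map $\pi$ adds each component $m_\tau$ to the block of the source of $\tau$.
* The map $M$ adds $\varepsilon M_\tau m_\tau$ to the block of the target of $\tau$. Here $M_\tau=0$ for the halting rule. For the other rules,
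$$M_\tau(t,\xi,\rho)=(t,\ \xi+t\delta_\tau,\ \rho+2\langle\delta_\tau,\xi\rangle+t\|\delta_\tau\|^2),$$
so that $M_\tau v(c)=v(c+\delta_\tau)$.

The rational number $\varepsilon>0$ is chosen so that $\|Mm\|_\infty\le\frac12\|m\|_\infty$ for all $m$. Pointedness and extremality give two properties, for every $\beta\ge0$.

* **(E1)** If a finite sum of vectors in $\pi Q$ equals $\beta[\kappa]$, then each of them is a nonnegative multiple of $[\kappa]$.
* **(E2)** Exactly one $m\in Q$ satisfies $\pi m=\beta[\kappa]$, namely $\beta v(c)$ placed in the component of the applicable rule. It satisfies $\|m\|_\infty=\|\pi m\|_\infty$. Also $Mm=\varepsilon\beta[\kappa']$, where $\kappa'$ is the successor of $\kappa$, and $Mm=0$ if $\kappa$ is halting.

*Stage 2: the game.* The pure actions of Player 1 are the vertices of $[0,1]\times[-1,1]^K$. Payoffs are affine in the vertex, so a mixed action amounts to a point $(\alpha,m)$ of this box. Put $x_0=[\kappa_0]/\|[\kappa_0]\|_\infty$. Payoffs are vectors $(x,r,z,w)\in X\times\mathbb R^K\times\mathbb R\times\mathbb R$, given by the following table.

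| Action of Player 2 | $x$ | $r$ | $z$ | $w$ |
|---|---|---|---|---|
| load | $\alpha x_0-\pi m$ | $0$ | $1$ | $0$ |
| erase | $-\pi m$ | $0$ | $1$ | $0$ |
| run | $Mm-\pi m$ | $0$ | $1$ | $0$ |
| check | $0$ | $m$ | $\alpha-1$ | $1$ |

The target is the closed convex cone
$$A_0=\{(x,r,z,w):\ \|x\|_\infty\le2w,\ r\in Q,\ z\ge0\}.$$
From now on $x,r,z,w$ denote cumulative payoffs. The average is in $A_0$ exactly when the cumulative payoff is.

*Stage 3: a strategy for Player 1.* She takes $\alpha=1$ at stage 1 and immediately after each check, and $\alpha=0$ otherwise. As long as no check has occurred, she takes the $m\in Q$ for which $\pi m$ equals the current $x$. After the first check she takes $m=0$.

By (E2), after $n\geq1$ stages without a check, $x$ is either zero or a positive multiple of $[\kappa_{n-1}]$, and $\|x\|_\infty\le2^{1-n}$. So the strategy is well defined. The other three coordinates behave as follows.

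* Only the first check changes $r$, so $r\in Q$ at all times.
* Every payoff $-1$ in the coordinate $z$ immediately follows a payoff $1$, so $z\ge0$ at all times.
* Once $w\ge1$, the vector $x$ changes only at a load that immediately follows a check. So $\|x\|_\infty\le1+w\le2w$.

Hence the average is always within $O(2^{-n})$ of $A_0$. If the machine halts, then $x=0$ after every sufficiently long history without a check. In that case $A_0$ is strongly approachable.

*Stage 4: the converse.* Suppose that the machine does not halt and that $\sigma$ strongly approaches $A_0$ with bound $N$. At stage 1 we must have $\alpha=1$, since otherwise checking forever keeps $z<0$. After every pure history without a check we must have $m\in Q$. Otherwise Player 2 checks once and then erases forever, leaving $r=m\notin Q$.

If Player 2 erases from the start, then eventually $x=0$, because $w=0$. By (E1) with $\beta=0$, the first action of $\sigma$ satisfies $\pi m=0$. So a load at stage 1 gives $x=x_0$.

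We claim that for every $k$ there is a pure history without a check, of length greater than $k$, after which $x$ is a positive multiple of $[\kappa_k]$. We have just shown this for $k=0$. Given such a history, let Player 2 continue by erasing until $x=0$, which must happen. By (E1), all the vectors $\pi m$ subtracted on the way are nonnegative multiples of $[\kappa_k]$. At the last of these stages, therefore, $\pi m$ equals the current $x$ and is a positive multiple of $[\kappa_k]$. Replace this last erase by a run. By (E2), the new value of $x$ is $Mm$, a positive multiple of $[\kappa_{k+1}]$. This proves the claim.

For $k=N$ we obtain a stage after $N$ at which $x\ne0$ and $w=0$, a contradiction.

*Stage 5: smoothing.* The payoffs are bounded uniformly in $\kappa_0$. Intersect $A_0$ with a rational cube, centered at the origin, that contains all of them. Append a last coordinate that is zero in all payoffs, and let $A_1\subseteq\mathbb R^{d-1}\times\{0\}$ be the resulting compact set. Put
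$$A=A_1+\{a\in\mathbb R^d:\|a-e_d\|\le1\},$$
where $e_d$ is the last unit vector.

The set $A$ is compact, convex, semialgebraic over $\mathbb Q$, and independent of $\kappa_0$. It is a union of unit balls, so it has nonempty interior and all its boundary points are smooth. Its intersection with $\mathbb R^{d-1}\times\{0\}$ is $A_1$. Hence $A$ is strongly approachable exactly when the machine halts, and Stage 3 gives the rate in (ii).

Stage 3 also shows that $A_1$ is approachable. So for every unit vector $\lambda$,
$$V(\langle\lambda,\cdot\rangle)\ \ge\ \min_{a\in A_1}\langle\lambda,a\rangle\ =\ \min_{a\in A}\langle\lambda,a\rangle+1-\lambda_d.$$
A tight function must therefore have gradient proportional to $e_d$, and the last coordinate is indeed tight. Enumerating the initial configurations gives the sequence $(u_k)$. ■

## 4. Discussion

### 4.1 The Uniqueness Assumption

Section 4.1 of [12] asks whether the conditions of Theorem 2 remain necessary without (U). By Theorem 10(ii), they do for a strictly convex set with one tight function. In general they do not, even with one tight function and a smooth boundary. Indeed, in the games of Theorem 11, Condition (C) is decidable, and it is sufficient by Theorem 10(i). So it must fail in some game in which $A$ is strongly approachable. Theorem 11 further shows that no other decidable condition can replace it.

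### 4.2 The Smoothness Assumption

Section 4.2 of [12] weakens (S) and asks whether the weaker assumption is needed. By Theorem 10, no assumption of this kind is needed for planar sets or for strictly convex sets. Example 13 shows that (S) cannot simply be deleted in dimension three. For polytopes with nonempty interior in $\mathbb R^3$, Theorem 8 identifies the missing requirement as the safety of edges.

### 4.3 Open Questions

Theorem 7 holds for all convex sets, but it is not an effective test, and by Theorem 11 it cannot be made into one. We do not know whether strong approachability is decidable for polytopes of arbitrary dimension, or for all semialgebraic convex sets in $\mathbb R^3$. Our proof of Theorem 9 gives no bound on the running time. Finally, all the results concern the expected deterministic game; we do not treat the game with realized payoffs.
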